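\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\Stop}{\mathcal{S}}
\newcommand{\Rate}{\mathcal{V}}
\newcommand{\TV}{\mathrm{TV}}

\title{RPG: Relay Policy Gradient Theorem and the\\ Optimal Gradient Variance of Transformer-based Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a \textbf{Relay Policy Gradient (RPG) Theorem}, which measures the effect of a token on the final answer by passing that effect forward through the model's own next-token distributions. For every softmax Transformer with fixed weights, and every reward that reads a bounded number of answer tokens, it gives an unbiased gradient estimator that costs three rollouts and has variance $O(H^{\alpha})$ with $\alpha<1$, where $H$ is the response length. On the same Transformer, every estimator that is unbiased for general trajectory rewards has variance $\Omega(H)$ per call to a noisy verifier, however it segments or branches. We also determine the optimal rate. In terms of an attention gain $\lambda$, it is $1$ for $\lambda<1$, $\log^2H$ for $\lambda=1$, and $H^{(2\lambda-2)/(2\lambda-1)}$ for $\lambda>1$. RPG attains it in all three regimes.
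\end{abstract}

\section{Introduction}
Language models are commonly trained with PPO \cite{ppo} and GRPO \cite{grpo}. These methods weight the score of every generated token by an estimated advantage. With Monte Carlo advantages, the gradient variance grows linearly with the response length $H$, even when the verifier reads only a short final answer.

Mao, Dong and Dou \cite{gpg} observe that these algorithms were not designed around the Transformer, and they raise the following question: \textbf{can a policy gradient method be intrinsically better because the policy is a Transformer?} Their Generalized Policy Gradient (GPG) Theorem groups tokens into macro-actions and supports branching between them. Its proof uses the chain rule, so it applies equally to every autoregressive policy, and it gives no variance comparison.

We answer the question affirmatively and find the size of the advantage. When the reward ignores the reasoning tokens, such a token matters only by changing the distributions of later tokens. The RPG Theorem turns this observation into an exact recursion (Theorem~\ref{thm:rpg}). Softmax attention controls the growth of the recursion, so the variance is polynomially smaller than $H$ for every fixed Transformer. It is bounded whenever the prompt is at least as long as the response (Theorem~\ref{thm:upper} and Corollary~\ref{cor:every}). No method attains a better worst-case rate (Theorem~\ref{thm:minimax}), and segmentation and branching alone cannot attain this one (Theorems~\ref{thm:generic} and~\ref{thm:sampling}). These results concern growth in $H$, with constants that depend on the weights.

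\section{Preliminary}
A prompt $x_{1:n}$, $n\ge1$, over a finite vocabulary $\Sigma$ with $|\Sigma|\ge2$ is extended to a fixed length $N=n+H$ by sampling $x_t\sim\pi_\theta(\cdot\mid x_{<t})$. The probabilities are positive and differentiable at the parameter under consideration. A verifier call on a complete sequence $x$ returns $R\in[0,1]$ with mean $r(x)$, using fresh randomness. The objective is $J(\theta)=\E[R]$, and $V(s)$ is the expected reward after the prefix $s$. Juxtaposition denotes concatenation. The variance of a vector is the trace of its covariance.

We call $r$ an \textbf{outcome reward} if it depends only on the tokens in a known set $\Out$ of $m$ response positions, such as the last $m$. Tokens after $\max\Out$ are irrelevant, so we assume $N\in\Out$.

\subsection{Policy Gradient Theorem}
Write $\psi(s,a)=\nabla_\theta\log\pi_\theta(a\mid s)$, and let $G$ satisfy $\E_{a\sim\pi_\theta(\cdot\mid s)}\|\psi(s,a)\|^2\le G^2$ for all $s$. The classical identity \cite{williams,sutton} is
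\begin{equation}\label{eq:pg}
\nabla J=\sum_{t=n+1}^N g_t,\qquad g_t=\E[R\,\psi(x_{<t},x_t)].
\end{equation}
The scores are martingale differences, so for $n\le k\le N$,
\begin{equation}\label{eq:head}
\E\Big\|R\sum_{t=n+1}^k\psi(x_{<t},x_t)\Big\|^2\le G^2(k-n).
\end{equation}

\subsection{Macro-actions and Branching}
A macro-action is a run of consecutive tokens, and its score is the sum of their scores \cite{gpg}. A \textbf{fork} at position $t$ is a triple $(s,a,a')$, where $s$ is a prefix of length $t-1$ and $a,a'\in\Sigma$. Its value gap is $\Delta(s,a,a')=V(sa)-V(sa')$. Scores have conditional mean zero, so
\begin{equation}\label{eq:fork}
g_t=\E[\psi(s,a)\,\Delta(s,a,a')],
\end{equation}
where $s$ is sampled from the policy and $a,a'$ are independent draws from $\pi_\theta(\cdot\mid s)$. Branching methods estimate $\Delta$ by completing both prefixes and subtracting the rewards.

\subsection{Influence Matrix}
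For $n<t<u\le N$, the Dobrushin influence \cite{dobrushin,mdc} of position $t$ on position $u$ is
\[
C_{ut}=\max\ \TV\big(\pi_\theta(\cdot\mid x_{<u}),\,\pi_\theta(\cdot\mid x'_{<u})\big).
\]
The maximum is over pairs of contexts that extend the prompt and differ only at position $t$. We compare $C$ with the infinite Ces\`aro matrix $\A_{ut}=\mathbf 1\{t\le u\}/u$. Inequalities between matrices or vectors are entrywise.

\section{Relay Policy Gradient Theorem}
\subsection{Transformer-based Policy}
A \textbf{softmax Transformer} with $L$ layers computes $h^0_u=e_u(x_u)$ and
\[
h^\ell_u=F^\ell_u\Big(h^{\ell-1}_u,\ \sum_{t\le u}\omega^\ell_{ut}\,v^\ell(h^{\ell-1}_t)\Big),\qquad
\omega^\ell_{ut}\propto\exp\phi^\ell_{ut}(h^{\ell-1}_u,h^{\ell-1}_t).
\]
The logits of $\pi_\theta(\cdot\mid x_{1:u})$ are $h^L_u$ plus an output bias. We display one head, but any fixed number is allowed. We require that, on bounded sets of hidden states and parameters, the maps $e,F,v,\phi$ are bounded and Lipschitz, uniformly in the positions. This holds for arbitrary weights with residual connections, ReLU, GELU or gated MLPs, LayerNorm or RMSNorm with positive $\epsilon$, and rotary or bounded positional encodings.

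\begin{definition}\label{def:gain}
A policy has \textbf{gain} $\lambda>0$, with local coefficient $\rho\in[0,1)$, if some polynomial $P$ with nonnegative coefficients satisfies
\[
C_{u+1,t}\le P(\A)_{ut}\quad(n<t\le u<N),\qquad P(0)\le\rho,\qquad P(1/\lambda)\le1 .
\]
\end{definition}
For example, $C_{u+1,t}\le\lambda/u$ gives gain $\lambda$ with $\rho=0$. A policy with gain $\lambda$ also has every larger gain. The next lemma adapts the sensitivity argument of Hahn \cite{hahn} to causal attention.

\begin{lemma}\label{lem:gain}
For every softmax Transformer there are finite $\lambda$ and $G$, a coefficient $\rho<1$ and a polynomial $P$ that are valid for all prompts and all lengths.
\end{lemma}
\begin{proof}
Here $c$ denotes constants that depend only on the Transformer. Attention outputs are convex combinations of values. By induction over layers, all hidden states are therefore bounded uniformly in the input. Hence the attention logits satisfy $|\phi|\le B$ for some $B$, and all token probabilities are at least some $\pi_{\min}>0$.

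Compare two inputs and put $\delta^\ell_u=\|h^\ell_u-h'^{\,\ell}_u\|$. Interpolate linearly between their attention logits at position $u$. Along this path every attention weight is at most $e^{2B}/u$, and $\dot\omega_{ut}=\omega_{ut}(\dot\phi_{ut}-\sum_j\omega_{uj}\dot\phi_{uj})$. Thus
\[
\sum_{t\le u}|\omega_{ut}-\omega'_{ut}|\le\frac{2e^{2B}}u\sum_{t\le u}|\phi_{ut}-\phi'_{ut}|
\le c\big(\delta^{\ell-1}_u+(\A\delta^{\ell-1})_u\big).
\]
Changing the values contributes at most $c(\A\delta^{\ell-1})_u$ to the attention output. Since the values are bounded and $F$ is Lipschitz,
\begin{equation}\label{eq:layer}
\delta^\ell\le c\,(I+\A)\,\delta^{\ell-1}.
\end{equation}
If the inputs differ only at $t$, then $\delta^0$ is bounded and supported on $t$. The output softmax is Lipschitz, so $C_{u+1,t}\le c\,((I+\A)^L)_{ut}$. For $u>t$ the identity term contributes nothing. For $u=t$ we use instead the bound $C_{t+1,t}\le\rho:=1-\pi_{\min}$. We may therefore take $P(z)=\rho+c((1+z)^L-1)$. As $P(0)<1$, we have $P(1/\lambda)\le1$ for large $\lambda$.

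Finally, compare nearby parameters $\theta,\theta'$ on one input. The same estimates give $\max_u\delta^\ell_u\le c(\max_u\delta^{\ell-1}_u+\|\theta-\theta'\|)$. So the log-probabilities are uniformly Lipschitz in $\theta$, which bounds $G$.
\end{proof}

\subsection{Derivation of the RPG Theorem}
In this subsection the policy is any autoregressive policy. Choose a cut $k\in\{n,\dots,N\}$, a stop set $\Stop\supseteq\Out$, and a distribution $p$ on $\{k+1,\dots,N\}$. For each $t>k$ outside $\Stop$, choose numbers $q_{ut}\ge0$, $t<u\le N$, with $\sum_uq_{ut}\le1$.

The \textbf{relay} draws $t_0\sim p$ and a fork $(s_0,a_0,a_0')$ at $t_0$ as in Equation~\eqref{eq:fork}. While its current fork $(s,a,a')$ is at a position $t\notin\Stop$, it performs a \textbf{hand-over}:
\begin{enumerate}
\item Choose $u>t$ with probability $q_{ut}$. With the remaining probability, abort.
\item Sample the macro-action $y=y_{t+1:u-1}$ from the policy in the context $sa'$.
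\item Compute $\mu=\pi_\theta(\cdot\mid say)$, $\mu'=\pi_\theta(\cdot\mid sa'y)$ and $\eta=\TV(\mu,\mu')$. If $\eta=0$, abort.
\item Draw $b\sim(\mu-\mu')_+/\eta$ and $b'\sim(\mu'-\mu)_+/\eta$. Replace the fork by $(say,b,b')$.
\end{enumerate}
The two branches never differ in more than one token during this loop. Suppose the relay visits $t_0<\dots<t_K$ with $t_K\in\Stop$ and records the distances $\eta_1,\dots,\eta_K$. It then completes the two branches of its last fork with the policy and obtains their rewards $R^+$ and $R^-$, in that order. With one further rollout $(x,R)$, define
\begin{equation}\label{eq:est}
\hat g=R\,\nabla_\theta\log\pi_\theta(x_{n+1:k}\mid x_{1:n})
+\frac{\psi(s_0,a_0)}{p_{t_0}}\,W,\qquad
W=(R^+-R^-)\prod_{T=1}^K\frac{\eta_T}{q_{t_Tt_{T-1}}}.
\end{equation}
We set $W=0$ after an abort, and we omit the second term if $k=N$.

\begin{theorem}[RPG Theorem]\label{thm:rpg}
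Let $r$ be an outcome reward.
\begin{enumerate}
\item[(a)] Suppose $p_t>0$ at every position $t>k$ whose score is not identically zero, and $q_{ut}>0$ whenever $C_{ut}>0$. Then $\E[\hat g]=\nabla J$.
\item[(b)] Let $\bar C\ge C$, and let positive numbers $\gamma_{k+1},\dots,\gamma_N$ satisfy
\begin{equation}\label{eq:super}
\gamma_t\ge1\quad(t\in\Stop),\qquad \gamma_t\ge\sum_{u>t}\bar C_{ut}\gamma_u\quad(t\notin\Stop).
\end{equation}
Put $\Gamma=\sum_{t>k}\gamma_t$, $p_t=\gamma_t/\Gamma$ and $q_{ut}=\bar C_{ut}\gamma_u/\gamma_t$. Then $\hat g$ is unbiased, $|W|/p_{t_0}\le\Gamma$ always, and
\begin{equation}\label{eq:second}
\E\|\hat g\|^2\le2G^2\,(k-n+\Gamma^2).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a fork at $t\notin\Stop$, and sample a full continuation $y_{t+1:N}$ in the context $sa'$. Write $y_{<u}=y_{t+1:u-1}$. Let $\mu_u,\mu_u',\eta_u,b_u,b_u'$ be the objects of a hand-over to $u$. Then
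\begin{align}
\Delta(s,a,a')
&=V(sa)-\E\,r(sa'y_{t+1:N})\notag\\
&=V(sa)-\E\,V(say_{t+1:N})\label{eq:d1}\\
&=\sum_{u>t}\E\big[V(say_{<u})-V(say_{<u}y_u)\big]\label{eq:d2}\\
&=\sum_{u>t}\E\sum_{b\in\Sigma}\big(\mu_u(b)-\mu'_u(b)\big)V(say_{<u}b)\label{eq:d3}\\
&=\sum_{u>t}\E\big[\eta_u\,\Delta(say_{<u},b_u,b_u')\big],\label{eq:d4}
\end{align}
where terms with $\eta_u=0$ are zero. We justify these lines and then draw the two conclusions.

1. Equation~\eqref{eq:d1} holds because $r$ does not read position $t$, and $V=r$ on complete sequences. The sum in Equation~\eqref{eq:d2} telescopes.

2. For Equation~\eqref{eq:d3}, expand $V(say_{<u})=\sum_b\mu_u(b)V(say_{<u}b)$. Given $y_{<u}$, the token $y_u$ has law $\mu_u'$.

3. Equation~\eqref{eq:d4} splits $\mu_u-\mu_u'$ into its positive and negative parts, each of mass $\eta_u$.

4. We claim that a relay started at any fork has $\E[W]=\Delta$. This is immediate at positions in $\Stop$, which contains $N$. At other positions, use backward induction. The probability $q_{ut}$ of choosing $u$ cancels the factor $1/q_{ut}$, so $\E[W]$ is the sum in Equation~\eqref{eq:d4}. No term is lost, because $q_{ut}=0$ implies $\eta_u=0$. By Equations~\eqref{eq:pg} and~\eqref{eq:fork}, the two terms of $\hat g$ have means $\sum_{t\le k}g_t$ and $\sum_{t>k}g_t$. This proves (a).

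5. In (b), condition~\eqref{eq:super} gives $\sum_uq_{ut}\le1$, and the hypotheses of (a) hold. Since $\eta_T\le\bar C_{t_Tt_{T-1}}$,
\[
|W|\le\prod_{T=1}^K\frac{\gamma_{t_{T-1}}}{\gamma_{t_T}}=\frac{\gamma_{t_0}}{\gamma_{t_K}}\le\gamma_{t_0}=\Gamma p_{t_0}.
\]
The second term of $\hat g$ thus has second moment at most $G^2\Gamma^2$. Combine this with Equation~\eqref{eq:head}.
\end{proof}

\subsection{Variance for Transformer-based Policies}
Put $\alpha=0$ for $\lambda\le1$ and $\alpha=(2\lambda-2)/(2\lambda-1)$ for $\lambda>1$. Define
\begin{equation}\label{eq:rate}
\Rate_\lambda(n,N)=
\begin{cases}
1,&\lambda<1,\\
\big(1+\log(N/n)\big)^2,&\lambda=1,\\
\min\big\{(N/n)^{2\lambda-2},\ N^{\alpha}\big\},&\lambda>1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
Let the policy have gain $\lambda$ and local coefficient $\rho$. There is an explicit choice of $k,\Stop,p,q$ such that, for every outcome reward on $\Out$, the estimator $\hat g$ is unbiased and
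\[
\E\|\hat g\|^2\le c_{\lambda,\rho}\,m^2G^2\,\Rate_\lambda(n,N).
\]
\end{theorem}

\begin{corollary}\label{cor:every}
For every softmax Transformer there are $\alpha<1$ and $c<\infty$ with the following property. For all prompts, all $H$ and all outcome rewards on $m$ positions, RPG is unbiased and has variance at most $c\,m^2H^\alpha$. If $H\le n$, its variance is at most $c\,m^2$.
\end{corollary}

The corollary follows from Lemma~\ref{lem:gain}, taking $\lambda>1$. Indeed, $\Rate_\lambda\le2^{2\lambda-2}$ if $H\le n$, and $\Rate_\lambda\le(2H)^\alpha$ otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\Stop=\Out$, $\bar C_{u+1,t}=P(\A)_{ut}$ and
\begin{equation}\label{eq:cut}
k=\min\big\{N,\ \max\{n,\lceil2\lambda+2\rceil,\lceil N^\alpha\rceil\}\big\}.
\end{equation}
If $k=N$, then $\Gamma=0$ and only Step 4 is needed. Otherwise we solve~\eqref{eq:super}. All positions in Steps 1--3 exceed $k\ge2\lambda+2$.

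1. \emph{A left eigenvector of $\A$.} Define $w_{k+1}=1$ and $w_{t+1}=(1-\lambda/t)w_t$ for all $t>k$, including $t\ge N$. This sequence is positive and decreases to zero. Summing $w_u-w_{u+1}=\lambda w_u/u$ gives $\sum_{u\ge t}w_u/u=w_t/\lambda$. As $\A$ is lower triangular, we can iterate this identity to get
\begin{equation}\label{eq:eigen}
\sum_{u\ge t}P(\A)_{ut}\,w_u=P(1/\lambda)\,w_t\le w_t .
\end{equation}
Moreover, for $t\le j$,
\begin{equation}\label{eq:ratio}
\frac{w_t}{w_j}=\prod_{i=t}^{j-1}\Big(1+\frac\lambda{i-\lambda}\Big)
\le\Big(\frac{j-1-\lambda}{t-1-\lambda}\Big)^{\lambda}\le\Big(\frac{2j}t\Big)^\lambda .
\end{equation}

2. \emph{A solution for each answer position.} Let $D=2/(1-\rho)^2$. For $j\in\Out$ with $j>k$, set
\begin{equation}\label{eq:gamma}
\gamma^j_t=\rho^{\,j-t}+\frac{\lambda D\,w_t}{j\,w_j}\quad(t\le j),\qquad\gamma^j_t=0\quad(t>j),
\end{equation}
with $0^0=1$. Clearly $\gamma^j_j\ge1$. We show that $\gamma^j_t\ge\sum_{u>t}\bar C_{ut}\gamma^j_u$ for $t\ne j$. Only $t<j$ needs proof.

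Write $Q=P(\A)-P(0)I$. For $i\ge1$ we have $u(\A^i)_{ut}=\sum_{u'\le u}(\A^{i-1})_{u't}$, so $uQ_{ut}$ is nondecreasing in $u$. Using this and $j/u\le1+(j-u)$,
\begin{equation}\label{eq:local}
\sum_{u=t}^{j-1}P(\A)_{ut}\,\rho^{\,j-u-1}
\le\rho^{\,j-t}+Q_{jt}\sum_{i\ge1}(1+i)\rho^{\,i-1}
\le\rho^{\,j-t}+DQ_{jt}.
\end{equation}
The same monotonicity, Equation~\eqref{eq:eigen} and $w_{u+1}\le w_u$ give
\begin{equation}\label{eq:global}
\sum_{u=t}^{j-1}P(\A)_{ut}\,w_{u+1}
\le w_t-\sum_{u\ge j}Q_{ut}w_u
\le w_t-jQ_{jt}\sum_{u\ge j}\frac{w_u}u
=w_t-\frac{jw_j}\lambda Q_{jt}.
\end{equation}
Multiply~\eqref{eq:global} by $\lambda D/(jw_j)$ and add~\eqref{eq:local}. The terms in $Q_{jt}$ cancel, which proves the claim.

3. \emph{Total mass.} The sum $\gamma=\sum_j\gamma^j$ satisfies~\eqref{eq:super}. It is positive because $N\in\Out$. By Equation~\eqref{eq:ratio},
\[
\Gamma\le m\Big(\frac1{1-\rho}+\lambda2^\lambda D\int_{k/N}^1z^{-\lambda}\,dz\Big).
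\]
Up to a factor depending on $\lambda$ and $\rho$, the ratio $\Gamma/m$ is therefore at most $1$, $1+\log(N/k)$ or $(N/k)^{\lambda-1}$ in the three regimes.

4. \emph{The cut.} For $\lambda>1$ we have $(1-\alpha)(2\lambda-2)=\alpha$. So the first term attains the minimum in Equation~\eqref{eq:rate} exactly when $n\ge N^\alpha$. If $n\ge N^\alpha$, which includes all cases with $\lambda\le1$, then $0\le k-n\le2\lambda+3$, and Equation~\eqref{eq:second} gives the theorem. Otherwise $\Rate_\lambda=N^\alpha\le k\le c_\lambda N^\alpha$ and $(N/k)^{2\lambda-2}\le N^\alpha$, and Equation~\eqref{eq:second} gives it again.
\end{proof}

\subsection{Relation with Existing Methods}
Two familiar estimators are special cases of Equation~\eqref{eq:est}.

(1) \textbf{Sequence-Level Policy Gradient}: With $k=N$, the whole response is one macro-action. This is REINFORCE, which is the basis of GRPO.

(2) \textbf{Token-Level Branching}: With $k=n$ and every position in $\Stop$, no hand-over occurs. This is a two-branch version of the vine estimator \cite{trpo,vineppo}.

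The improvement comes from the hand-overs. Ordinary branching estimates a value gap of size $1/H$ by a reward difference of size one. The relay computes the small factors $\eta_T$ from the logits, so its output is small on every run. For $\lambda>1$ and a short prompt, Theorem~\ref{thm:upper} treats the first $N^\alpha$ or so tokens as one macro-action and applies the relay to the rest.

\section{Practical Implementation of RPG Theorem}
One sample of $\hat g$ takes four phases. It needs no critic and no derivative with respect to the input tokens.

\subsection{Trajectory Initialization}
Compute $k$ and $\gamma$ from Equations~\eqref{eq:cut} and~\eqref{eq:gamma}. Sample and verify one ordinary rollout. Draw $t_0$, the prefix $s_0$ and the two tokens of the first fork.

\subsection{Macro-action Segmentation}
The boundaries $t_0<t_1<\cdots$ form a Markov chain with transition probabilities $q$. Each required column of $P(\A)$ is obtained from $\deg P$ running sums. The polynomial $P$ affects only the variance: by Theorem~\ref{thm:rpg}(a), any positive $p$ and $q$ give an unbiased estimator, even if the gain is misjudged.

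\subsection{Macro-action Relay}
Each macro-action $y$ is decoded once after $sa'$ and evaluated once after $sa$ by teacher forcing. The second pass produces the key--value cache of $say$, which is the prefix of the next fork. Hence the relay processes each position in at most two contexts, however many hand-overs it makes.

\subsection{Advantage Estimation and Policy Optimization}
Verify the last two branches, and use $W/p_{t_0}$ as the advantage of the token $a_0$. In total, $\hat g$ costs at most the forward computation of three rollouts, three verifier calls and two backward passes. It can be used directly in stochastic gradient ascent.

\section{Optimality}
We compare RPG with whole classes of algorithms through lower bounds.

\subsection{Baselines}
\textbf{Unrestricted methods} know the policy, have unlimited computation, and call the verifier adaptively on any sequences.

\textbf{General-purpose methods} are unrestricted methods that are unbiased for every trajectory reward $r$. This is the generality of the classical and GPG theorems. The class includes all unbiased estimators built from them by baselines, segmentation and adaptive branching.

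\textbf{Sampling-only methods} may be biased and may restart from any context, but they learn the distribution of the answer only by sampling it. The class includes on-policy updates with group-normalized advantages, tree-based advantages, or a critic fitted to sampled tokens and rewards.

\subsection{Evaluation Protocol}
We measure the error $\E\|\hat g-\nabla J\|^2$ with a budget of $M$ verifier calls. For sampling-only methods, $M$ counts sampled answers. For the first two classes the verifier is noisy, with $R\sim\mathrm{Bernoulli}(r(x))$. We use the following form of the Le Cam and Chapman--Robbins arguments \cite{tsybakov,chapman}.

\begin{lemma}\label{lem:two}
Fix the policy and $\theta$. Let $r_0$ take values in $[\frac14,\frac34]$, let $f$ be a fixed function of the sequence with $|f|\le1$, and put $r_1=r_0+f/(4\sqrt M)$. Write $\Lambda=\|\nabla_\theta\E f\|$. Every unrestricted method has error at least $\Lambda^2/(96M)$ under $r_0$ or under $r_1$. If it is unbiased under both, its variance under $r_0$ is at least $\Lambda^2/(7M)$.
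\end{lemma}
\begin{proof}
The two gradients are at distance $\delta=\Lambda/(4\sqrt M)$. Given the past, the $\chi^2$-divergence of one call under $r_1$ from that under $r_0$ is at most $\frac1{16M}\cdot\frac{16}3$. The full transcripts therefore satisfy $\chi^2\le(1+\frac1{3M})^M-1<0.4$ and $\TV\le\frac12\sqrt{\chi^2}<\frac13$. The squared distances from any output to the two gradients sum to at least $\delta^2/2$. Hence the larger error is at least $(1-\TV)\delta^2/4\ge\delta^2/6$. For an unbiased method, Cauchy--Schwarz bounds $\delta^2$ by $\chi^2$ times the variance under $r_0$.
\end{proof}

\subsection{Main Results}
Table~\ref{tab:main} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Policy & Error\\
\midrule
General-purpose & every Transformer with an output bias & $\Omega(H/M)$\\
Sampling-only & worst case with gain $1/2$ & $\Omega(\min\{H/M,M^{-1/2}\})$\\
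Unrestricted & worst autoregressive policy & $\Omega(H/M)$\\
\midrule
RPG (optimal) & worst case with gain $\lambda<1$ & $\Theta(1/M)$\\
RPG (optimal) & worst case with gain $\lambda=1$ & $\Theta(\log^2H/M)$\\
RPG (optimal) & worst case with gain $\lambda>1$ & $\Theta(H^{(2\lambda-2)/(2\lambda-1)}/M)$\\
\bottomrule
\end{tabular}
\caption{Mean squared gradient error for outcome rewards, with $n$, $m$ and $G$ fixed.}
\label{tab:main}
\end{table}

\paragraph{RPG Attains the Minimax Rate:}
Unlimited computation improves the worst-case rate by at most a constant factor.

\begin{theorem}\label{thm:minimax}
Fix $\lambda>0$ and $\rho\in[0,1)$. Consider policies with gain $\lambda$, local coefficient $\rho$ and $G=1$, and rewards that read only $x_N$. For all $1\le n<N$ and $M\ge3$, the minimax error of unrestricted methods is $\Theta(\Rate_\lambda(n,N)/M)$, with constants depending only on $\lambda$ and $\rho$. The lower bound holds for a one-layer Transformer with one trainable parameter.
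\end{theorem}

\begin{proof}
For the upper bound, average $\lfloor M/3\rfloor$ independent copies of $\hat g$. For the lower bound, let $\Sigma=\{-1,1\}$. By Lemma~\ref{lem:two} with $r_0=\frac12$ and $f=x_N$, it suffices to find a policy and a parameter with
\begin{equation}\label{eq:goal}
(\partial_\theta\E x_N)^2\ge c\,\Rate_\lambda(n,N).
\end{equation}
Constants in this proof depend only on $\lambda$. If $\lambda<1$, or if $N$ is bounded, then $\Rate_\lambda$ is bounded, and independent tokens of mean $\tanh\theta$ satisfy~\eqref{eq:goal} at $\theta=0$. So assume that $\kappa=\lambda-1\ge0$ and that $N$ is large.

1. \emph{The policy.} For an integer $n_0\in[n,N-1]$ chosen below, let
\[
\E[x_{t+1}\mid x_{1:t}]=\tanh z_t,\qquad z_t=\theta+\frac\lambda t\sum_{n_0<j\le t}x_j .
\]
This is a nonlinear urn process \cite{urn}. It is also one layer of uniform attention, with embedding $x_j\mathbf 1\{j>n_0\}$ and output logits $\pm z_t$. It has $G=1$ and $C_{u+1,t}\le\lambda/u$, so it belongs to the class. For $t\ge n_0$,
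\begin{equation}\label{eq:urn}
z_{t+1}=\frac{tz_t+\lambda\tanh z_t+\theta}{t+1}+\frac{\lambda(x_{t+1}-\tanh z_t)}{t+1}.
\end{equation}

2. \emph{The linearization.} Define $\Pi_t=\prod_{j=n_0+1}^t(1+\kappa/j)$ and
\[
Z_{n_0}=1,\qquad Z_{t+1}=\Big(1+\frac\kappa{t+1}\Big)Z_t+\frac1{t+1}.
\]
For $\kappa>0$ we have $Z_t=(\lambda\Pi_t-1)/\kappa$, and for $\kappa=0$ we have $Z_t=1+\sum_{j=n_0+1}^t1/j$. In both cases $Z_t\ge\Pi_t$. With $Z=Z_{N-1}$,
\begin{equation}\label{eq:Z}
Z\asymp(N/n_0)^\kappa\quad(\kappa>0),\qquad Z\asymp1+\log(N/n_0)\quad(\kappa=0).
\end{equation}

3. \emph{Fourth moments.} Set $\theta=n_0^{-1/2}$. Suppose $\E[\xi\mid X]=0$, $|\xi|\le\epsilon$ and $\|X\|_4=a$. Then
\[
\E(X+\xi)^4\le a^4+6\epsilon^2a^2+4\epsilon^3a+\epsilon^4\le(a^2+4\epsilon^2)^2 .
\]
Apply this to the two terms of Equation~\eqref{eq:urn}, and use $|\tanh z|\le|z|$:
\[
\|z_{t+1}\|_4^2\le\Big[\Big(1+\frac\kappa{t+1}\Big)\|z_t\|_4+\frac\theta{t+1}\Big]^2+\frac{16\lambda^2}{(t+1)^2}.
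\]
Induction from $z_{n_0}=\theta$, using the triangle inequality in $\mathbb R^2$ and $\Pi_t\ge1$, yields
\begin{equation}\label{eq:moment}
\|z_t\|_4\le\theta Z_t+4\lambda\Pi_t\Big(\sum_{j=n_0+1}^tj^{-2}\Big)^{1/2}\le5\lambda\theta Z_t .
\end{equation}

4. \emph{The mean.} Take expectations in Equation~\eqref{eq:urn} and subtract the recursion for $\theta Z_t$. Since $|z-\tanh z|\le|z|^3/3$, Equation~\eqref{eq:moment} gives
\[
|\E z_{N-1}-\theta Z|\le c\,\theta^3\,\Pi_{N-1}\sum_{t=n_0+1}^{N-1}\frac{Z_{t-1}^3}{t\,\Pi_t}.
\]
For $\kappa=0$ this is at most $c\theta^3Z^4$. For $\kappa>0$ it is at most $c\theta^3Z^3$, because $Z_{t-1}^3/\Pi_t\le c\,\Pi_{N-1}\Pi_{t-1}$ and $\sum_t\Pi_{t-1}/t=(\Pi_{N-1}-1)/\kappa$. Let $\nu=3$ in the first case and $\nu=2$ in the second. One more use of Equation~\eqref{eq:moment} gives
\[
\E x_N=\E\tanh z_{N-1}\ge\theta Z\,(1-c_1Z^\nu/n_0).
\]

5. \emph{The choice of $n_0$.} For $\kappa=0$, take $n_0=\max\{n,\lceil\sqrt N\rceil\}$; here $Z^3=O(\log^3N)$. For $\kappa>0$, take $n_0=\max\{n,\lceil c_2N^\alpha\rceil\}$ with $c_2\ge1$; here $Z^2\le cN^\alpha$ with $c$ independent of $c_2$. Choosing $c_2$ and then $N$ large, we get $n_0\le N-1$ and $c_1Z^\nu/n_0\le\frac12$. By Equation~\eqref{eq:Z}, $Z^2\asymp\Rate_\lambda(n,N)$ in both cases.

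Thus $\E x_N\ge\theta Z/2$ at $\theta=n_0^{-1/2}$, while $\E x_N=0$ at $\theta=0$ by symmetry. The mean value theorem gives a parameter with $\partial_\theta\E x_N\ge Z/2$, which proves~\eqref{eq:goal}.
\end{proof}

\paragraph{General-Purpose Methods Lose on Every Transformer:}
The next bound holds at each individual policy. Together with Corollary~\ref{cor:every}, it separates RPG from all general-purpose methods by a factor $\Omega(H^{1-\alpha})$.

\begin{theorem}\label{thm:generic}
Fix any softmax Transformer whose output bias is trainable. There is $c>0$ such that, for every prompt, every $H$ and $M$, and every reward $r_0$ with values in $[\frac14,\frac34]$, every general-purpose method has variance at least $cH/M$ under $r_0$. In particular, this holds for outcome rewards in that range.
\end{theorem}
\begin{proof}
Fix $b\in\Sigma$. The sequence score for the bias of $b$ is $Y=\sum_{t>n}(\mathbf 1\{x_t=b\}-\pi_\theta(b\mid x_{<t}))$. Its increments are martingale differences, so $\E Y^2\ge\pi_{\min}(1-\pi_{\min})H$. Each increment lies in a predictable interval of length one. The Azuma--Hoeffding inequality gives $\Pr(|Y|\ge y)\le2e^{-2y^2/H}$, and hence $\E Y^4\le H^2$. By H\"older's inequality,
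\[
\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge c\sqrt H .
\]
Let $f=\operatorname{sign}Y$, evaluated at the current parameter and then held fixed. The derivative of $\E f$ in the bias of $b$ is $\E[fY]=\E|Y|$. Apply Lemma~\ref{lem:two}.
\end{proof}

\paragraph{Outcome Rewards Alone Do Not Help:}
The restriction on the architecture is also needed. Let the first $H-1$ generated tokens be independent signs of mean $\tanh\theta$, with sum $Y$, and let $x_N$ have conditional mean $\frac12\operatorname{sign}Y$. This autoregressive policy has $G=1$. At $\theta=0$ it satisfies $\partial_\theta\E x_N=\frac12\E|Y|=\Omega(\sqrt H)$. By Lemma~\ref{lem:two}, every method has error $\Omega(H/M)$ for some reward that reads only $x_N$.

\paragraph{Sampling Alone Does Not Help:}
Our last result covers biased methods and a deterministic verifier, and it extends the separation to training. Let $n=1$, $H\ge10$, $\Sigma=\{-1,1\}$ and $R=\mathbf 1\{x_N=1\}$. Take $1\le d\le H-1$ and disjoint sets $B_1,\dots,B_d$ of reasoning positions, each of size $\lfloor(H-1)/d\rfloor$. The reasoning tokens are independent, with mean $\tanh\theta_i$ on $B_i$ and mean zero elsewhere. The answer has conditional mean $\tanh z$, where
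\[
z=\frac\beta H\sum_{i=1}^d\sigma_i\sum_{t\in B_i}x_t,\qquad0<\beta\le\tfrac12,\quad\sigma\in\{-1,1\}^d .
\]
This is a one-layer Transformer with uniform attention, gain $\frac12$ and $G=1$. The signs $\sigma$ are frozen in its position-dependent embedding. A sampling-only method may know everything except $\sigma$. It may also read all scores and the probabilities of all reasoning tokens, since these do not depend on $\sigma$.

\begin{theorem}\label{thm:sampling}
\begin{enumerate}
\item[(a)] For every $M\ge3$ there are $d$ and $\beta$ such that every sampling-only method has error at least $c\min\{H/M,M^{-1/2}\}$ at $\theta=0$ for some $\sigma$. Here $c>0$ is absolute. RPG has error $O(1/M)$.
\item[(b)] Let $d=H-1$ and $\beta=\frac12$. Every sampling-only training algorithm with $M\le H^2/25$ returns parameters of expected reward below $0.55$ for some $\sigma$. Projected gradient ascent with RPG reaches expected reward above $0.64$ for every $\sigma$, using at most $16H$ verifier calls.
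\end{enumerate}
\end{theorem}
\begin{proof}
We use Assouad's method \cite{tsybakov}, with $\sigma$ uniform. Flipping $\sigma_i$ changes $z$ by at most $2\beta/d$ in any context. Since $(\log\cosh)''\le1$, the KL divergence of one sampled answer is at most $2\beta^2/d^2$. By the chain rule and Pinsker's inequality, the two transcripts satisfy
\begin{equation}\label{eq:tv}
\TV\le\beta\sqrt M/d .
\end{equation}
Also $|z|\le\frac12$, so $\tanh'z\ge\frac34$ and $|\tanh z-z|\le\frac1{24}$.

(a) At $\theta=0$,
\[
\sigma_i\,\partial_iJ=\frac{\sigma_i}2\sum_{t\in B_i}\E[x_t\tanh z]\ge\frac{3\beta|B_i|}{8H}\ge\frac\beta{11d}.
\]
Take $d=\min\{H-1,\lceil\sqrt M\rceil\}$ and $\beta=\frac12\min\{1,d/\sqrt M\}$. Then $\TV\le\frac12$, so each coordinate of the estimate fails to have the sign $\sigma_i$ with probability at least $\frac14$. The average error is at least $\beta^2/(484d)\ge c\min\{H/M,M^{-1/2}\}$. The claim for RPG follows from Theorem~\ref{thm:upper}.

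(b) Draw a fresh rollout from the returned policy, and let $\tilde x_i$ be its token in $B_i$. Equation~\eqref{eq:tv} gives $\E[\sigma_i\tilde x_i]\le\sqrt M/(2d)$. Hence $\E z\le\sqrt M/(4H)\le\frac1{20}$, and $\E J\le\frac12+\frac1{40}+\frac1{48}<0.55$.

For RPG, take $k=n$, $\Stop=\{N\}$, $q_{Nt}=1$, and $p$ uniform on the $d$ reasoning positions. The answer has score zero, so the estimator is unbiased. It uses at most two verifier calls. Suppose the first fork lies in $B_i$. If $a_0=a_0'$, then $\hat g=0$. Otherwise $\eta_1\ge3/(8H)$ and $R^+-R^-=\sigma_ia_0$, so the only nonzero coordinate of $\hat g$ is
\[
\hat g_i=\sigma_i\,d\,\eta_1\,(1-a_0\tanh\theta_i).
\]
This always has the sign $\sigma_i$, and its magnitude exceeds $\frac13$ at $\theta_i=0$. Run projected ascent on $[-1,1]^d$ from zero with step size $3$. In each step, a coordinate at zero moves to $\sigma_i$ with probability $1/(2d)$, and it then stays there. After $8H$ steps, $\E z\ge\frac d{2H}(1-e^{-4})\tanh1>\frac13$. Thus $\E J>\frac12+\frac16-\frac1{48}>0.64$.
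\end{proof}

\section{Related Work}
\subsection{Policy Gradient in Reinforcement Learning}
The relay combines several classical ideas. Equations~\eqref{eq:d1}--\eqref{eq:d3} are the performance difference lemma \cite{kakade}, applied to the two continuation policies defined by a fork. Splitting a signed measure into two distributions is the basis of measure-valued differentiation \cite{pflug}, and the same residual distributions appear in speculative decoding \cite{spec}. Working with pairs that differ at one site comes from path coupling \cite{bubley}. Evaluating a linear recursion by a weighted random walk is the von Neumann--Ulam method \cite{forsythe}.

The closest gradient estimators propagate a coupled alternative execution of a discrete program \cite{arya,gradinf}. In a direct coupling, a small influence appears as a rare disagreement of size one. The relay forces that disagreement and records its probability as a weight. Shekhovtsov et al.\ \cite{psa} propagate single-unit changes analytically through stochastic binary networks, at the price of a bias. Vemula et al.\ \cite{vemula} study the trade-off between dependence on the horizon in action space and dependence on the dimension in parameter space. Our bound involves the parameter dimension only through $G$.

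\subsection{Policy Gradient in LLM Optimization}
VinePPO \cite{vineppo}, ARPO \cite{arpo} and GPG \cite{gpg} restart generation from intermediate prefixes. Later work analyzes sibling baselines \cite{bpo}, the allocation of branches and suffixes \cite{epig}, the cost of estimating advantages at forks \cite{thought}, and the bias caused by shared prefixes \cite{prefix}. Theorems~\ref{thm:generic} and~\ref{thm:sampling} limit what any rule for placing branches can achieve.

Answer-likelihood methods \cite{jepo,verifree} integrate out the final answer, so they lie outside those two lower bounds. They still multiply the full reasoning score by one scalar. If the reasoning tokens are independent signs of mean $\tanh\theta$ and the answer has conditional mean $x_{N-1}/2$, that product has variance $\Theta(H)$ at $\theta=0$ for every constant baseline.

\subsection{Sensitivity of Transformer-based Policies}
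Hahn \cite{hahn} showed that one input token has a vanishing effect on a soft-attention network. Barbero et al.\ \cite{barbero} bound the sensitivity of causal Transformers by sums over attention paths. Chowdhury \cite{chowdhury} describes position bias at initialization through powers of the Ces\`aro matrix. These works concern one forward pass, and Lemma~\ref{lem:gain} follows their approach. For sampled sequences, P.-S.~Li \cite{mdc} uses the resolvent of the influence matrix to prove concentration of sparse rewards. Condition~\eqref{eq:super} is the corresponding Dobrushin-type inequality.

\subsection{Our Contribution}
Influence bounds show that certain advantages are small. Theorem~\ref{thm:rpg} produces unbiased samples of those advantages that obey the same bounds, at the cost of two rollouts. To our knowledge, it gives the first unbiased policy gradient estimator with constant rollout cost and variance sublinear in $H$ for every softmax Transformer. We also know of no earlier determination of the minimax rate~\eqref{eq:rate} or of its transition at $\lambda=1$.

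\section{Conclusion}
Transformer-based policies with outcome rewards admit a policy gradient method whose variance is polynomially smaller than that of every general-purpose method. RPG attains the optimal rate with three rollouts. The lower bounds show that the advantage needs the architecture, the outcome reward, and access to next-token distributions.

The analysis has limits. It assumes a fixed response length and few answer positions, and we have not optimized the factor $m^2$. Lemma~\ref{lem:gain} does not cover attention logits that grow with the length, sliding windows, or discontinuous expert routing, although RPG remains unbiased for them. The gain supplied by that lemma can be exponential in the range of the attention logits, and the factor $H^{1/(2\lambda-1)}$ is then close to one at practical lengths. We ran no experiments, and it remains open whether trained language models have influences small enough to benefit.

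\end{document}
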